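\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\title{The Optimal Leading Constant for the Distance from Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\caldist}{\mathsf{CalDist}}
\newcommand{\lcd}{\mathsf{LowerCalDist}}
\newcommand{\dft}{\mathsf{def}}
\newcommand{\rew}{\mathsf{rew}}
\newcommand{\Bern}{\mathsf{Bernoulli}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cs}{c^{\star}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rmd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
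\newtheorem{corollary}[lemma]{Corollary}

\begin{document}
\maketitle

\begin{abstract}
A forecaster assigns probabilities to $T$ adversarial bits and is charged its \emph{calibration distance}: the total amount by which its predictions must be moved to become perfectly calibrated. Qiao and Zheng (COLT 2024) showed that $O(\sqrt T)$ is achievable. Later work placed the minimax value between $\frac{9}{310}\sqrt T$ and $2\sqrt T+1$.

We prove that the minimax value is $(\cs+o(1))\sqrt T$, where $\cs$ is the value of a control problem for martingales of Lipschitz functions. For each $\eps>0$, a polynomial-time forecaster guarantees $(\cs+\eps)\sqrt T$ against adaptive adversaries, while no forecaster guarantees $(\cs-\eps)\sqrt T$ even on sequences fixed in advance. We have no closed form for $\cs$, but we show that $0.2<\cs<0.36$. The upper estimate comes from an explicit deterministic forecaster.
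\end{abstract}

\section{Introduction}
In the forecasting game of Foster and Vohra~\cite{FV98}, two players interact for $T$ steps. In step $t$ the forecaster names $p_t\in[0,1]$ while the adversary names $x_t\in\{0,1\}$. Each may randomize and may use the whole past, but neither sees the other's current choice. A vector $q\in[0,1]^T$ is \emph{perfectly calibrated} for $x$ if $\sum_{t:q_t=\alpha}(x_t-\alpha)=0$ for all $\alpha$. Adapting a notion of B\l{}asiok, Gopalan, Hu and Nakkiran~\cite{BGHN23}, Qiao and Zheng~\cite{QZ24} charge the forecaster
\[
 \caldist(x,p)\coloneqq\min\{\|p-q\|_1: q\text{ is perfectly calibrated for }x\}.
\]
Let $V_T$ be the infimum, over forecasters, of the worst-case expected charge.

The main theorem of~\cite{QZ24} is $V_T=O(\sqrt T)$. Arunachaleswaran, Collina, Roth and Shi~\cite{ACRS25} then gave an efficient deterministic forecaster with an explicit constant, and Ji and Gu~\cite{JG26} recently showed that the exponent is right. Their bounds are
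\[
 \tfrac{9}{310}\sqrt T\le V_T\le 2\sqrt T+1,
\]
which are a factor of about $69$ apart. Two questions remain.

\begin{question}\label{q:limit}
Does $V_T/\sqrt T$ converge? If so, can an efficient forecaster approach the limit?
\end{question}
\begin{question}\label{q:size}
How large is the optimal constant?
\end{question}

\subsection{Overview of Our Results}
\paragraph{An asymptotically optimal forecaster.} We answer both parts of Question~\ref{q:limit} affirmatively. The limit $\cs$ is given in Definition~\ref{def:plan} by a one-player maximization problem that involves neither a forecaster nor a horizon.

\begin{theorem}\label{thm:upper}
For every $\eps>0$, there is a forecaster that runs in time polynomial in $T$ and, for all sufficiently large $T$, guarantees $\E[\caldist(x,p)]\le(\cs+\eps)\sqrt T$ against every adversary.
\end{theorem}

\paragraph{A matching lower bound.} The constant cannot be lowered, even against an adversary that never sees the predictions.

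\begin{theorem}\label{thm:lower}
For every $\eps>0$, all sufficiently large $T$ and every forecaster, there is a fixed $x\in\{0,1\}^T$ on which $\E[\caldist(x,p)]\ge(\cs-\eps)\sqrt T$.
\end{theorem}

\begin{corollary}
$V_T=(\cs+o(1))\sqrt T$. The same holds if the adversary is required to be oblivious.
\end{corollary}

\paragraph{Numerical bounds.} We answer Question~\ref{q:size} up to a factor of $1.8$. The upper estimate needs no randomness.

\begin{theorem}\label{thm:explicit}
There is an explicit deterministic forecaster with $\caldist(x,p)\le0.3599\sqrt T+O(T^{1/3})$ on every $x\in\{0,1\}^T$. In particular, $\cs<0.36$.
\end{theorem}

\begin{proposition}\label{prop:fifth}
$\cs\ge(2\ln2-1)/\sqrt{40\ln2-24}>0.2$.
\end{proposition}

\subsection{Related Work}
\paragraph{Distance from calibration.} The closest works are~\cite{QZ24,ACRS25,JG26}. We also rely on the fractional relaxation of~\cite{BGHN23} and its dual. Wang and Yang~\cite{WY26} reduced the additive error of this relaxation from the $O(\sqrt T)$ of~\cite{QZ24} to $O(T^{1/3})$, so it does not affect the leading constant. Our lower bounds borrow early stopping from~\cite{QV21,QZ24}, and borrow from~\cite{QZ24} the use of a linear test to punish predictions far from the true mean. Proposition~\ref{prop:fifth} is a nonlinear refinement of the adversary of~\cite{JG26}, whose mean follows the cumulative residual of the average prediction.

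\paragraph{Sequential calibration.} For the classical $L_1$ calibration error, Noarov~\cite{Noa26} characterized the optimal \emph{exponent} by an auxiliary game, attained it efficiently, and matched it with an oblivious adversary. Theorems~\ref{thm:upper} and~\ref{thm:lower} are statements of the same kind about the leading \emph{constant} of the calibration distance. Like~\cite{QZ24}, we use Hart's minimax device~\cite{Hart25}, though for one step at a time.

\paragraph{Martingales and values of games.} Describing a $\sqrt T$ term through the maximal variation of a posterior martingale is a classical idea in repeated games with incomplete information~\cite{MZ77,DM96,Gen13}. In online learning, extremal problems for martingales yield potentials and regularizers~\cite{FRS18,GSJ24}, typically optimal up to a constant factor. We draw on both ideas. In our game the martingale is infinite-dimensional and must obey a constraint, and neither direction of the argument can afford to lose a constant factor.

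\subsection{Organization of the Paper}
Section~\ref{sec:prelim} defines $\cs$. Section~\ref{sec:overview} explains the proofs informally, and Section~\ref{sec:discussion} lists what is left open. Sections~\ref{sec:upper} and~\ref{sec:explicit} prove Theorems~\ref{thm:upper} and~\ref{thm:explicit}. Section~\ref{sec:lower} proves the two lower bounds. Routine verifications are in the appendix.

\section{Preliminaries}\label{sec:prelim}
We write $w(v)\coloneqq v(1-v)$ and $\Gamma_k\coloneqq\{0,1/k,\ldots,1\}$.

\paragraph{Lower calibration distance.} Following~\cite{BGHN23,QZ24}, let $\lcd(x,p)$ be the infimum of $\sum_t\E_{q\sim\mathcal D_t}|p_t-q|$ over finitely supported distributions $\mathcal D_1,\ldots,\mathcal D_T$ on $[0,1]$ with $\sum_t(x_t-\alpha)\mathcal D_t(\alpha)=0$ for all $\alpha$. It is at most $\caldist(x,p)$, and the converse nearly holds.

\begin{lemma}[Wang and Yang~\cite{WY26}]\label{lem:round}
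For all $T\ge1$, $x\in\{0,1\}^T$ and $p\in[0,1]^T$,
\[
 \caldist(x,p)\le\lcd(x,p)+41T^{1/3}.
\]
\end{lemma}

It therefore suffices to prove all our results for $\lcd$.

\paragraph{Tests.} Let $\cH$ be the Hilbert space of functions $r:[0,1]\times\{0,1\}\to\mathbb R$ that are absolutely continuous in the first argument, satisfy $r(0,0)=r(1,1)=0$, and have finite norm
\[
 \|r\|^2\coloneqq\sum_{y\in\{0,1\}}\int_0^1(\partial_vr(v,y))^2\rmd v.
\]
For $q\in[0,1]$, put $r(p,q)\coloneqq(1-q)r(p,0)+q\,r(p,1)$. Put $f_r(p)\coloneqq r(p,1)-r(p,0)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sobolev}
 |r(p,q)|\le\|r\|,\qquad |f_r(p)|\le\|r\|,\qquad |f_r(p)-f_r(p')|\le\sqrt{2|p-p'|}\,\|r\|.
\end{equation}
A \emph{test} is an $r\in\cH$ such that $r(\cdot,0)$ and $r(\cdot,1)$ are $1$-Lipschitz and $r(v,v)\le0$ for all $v$. The tests form a convex set $\cR$. Each has $\|r\|^2\le2$, $|r(p,y)|\le|p-y|$ for $y\in\{0,1\}$, and $|f_r|\le1$. Appendix~\ref{app:dual} proves the following form of the duality in~\cite{BGHN23}.

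\begin{lemma}\label{lem:dual}
$\lcd(x,p)=\max_{r\in\cR}\sum_{t=1}^Tr(p_t,x_t)$.
\end{lemma}

The \emph{defect} of a test $r$ at $q$ is $\dft(r,q)\coloneqq-\min_pr(p,q)\in[0,1]$. It is the most that a forecaster can gain against $r$ in one step, in expectation, when the outcome is drawn from $\Bern(q)$. For every $p$,
\begin{equation}\label{eq:defect}
 (q-p)f_r(p)=r(p,q)-r(p,p)\ge-\dft(r,q).
\end{equation}

\paragraph{The constant.} Given a filtration $(\cF_i)$, we write $\E_i$ for $\E[\,\cdot\mid\cF_i]$.

\begin{definition}[Plans]\label{def:plan}
Let $\tau>0$. A \emph{$\tau$-plan} is an $\cR$-valued martingale $r_0,\ldots,r_n$ of any length on a finite filtered probability space, together with an $\cF_{i-1}$-measurable \emph{mean} $q_i\in[0,1]$ and \emph{duration} $d_i\ge0$ for each \emph{move} $i\in[n]$, such that:
\begin{enumerate}
\item $\sum_id_i=1$ always;
\item $\|r_i-r_{i-1}\|\le\tau$ whenever $d_i>0$;
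\item $\E\sum_id_i\,\dft(r_{i-1},q_i)\le\tau$.
\end{enumerate}
Let $\Delta_i\coloneqq f_{r_i}-f_{r_{i-1}}$ and $\sigma_i\coloneqq(\E_{i-1}\Delta_i(q_i)^2)^{1/2}$. The \emph{value} of the plan is
\[
 \E\sum_{i=1}^n\sqrt{d_i\,w(q_i)}\;\sigma_i.
\]
Let $c_\tau$ be the supremum of the values of $\tau$-plans, and let $\cs\coloneqq\inf_{\tau>0}c_\tau=\lim_{\tau\downarrow0}c_\tau$.
\end{definition}

Put $e_i\coloneqq(\E_{i-1}\|r_i-r_{i-1}\|^2)^{1/2}$. By~\eqref{eq:sobolev} and orthogonality of martingale increments,
\begin{equation}\label{eq:energy}
 \E\sum_i\sigma_i^2\le\E\sum_ie_i^2\le2.
\end{equation}
Cauchy--Schwarz then gives $0\le c_\tau\le1/\sqrt2$.

\section{Proof Overview}\label{sec:overview}
\paragraph{Why plans appear.} Suppose that the adversary secretly draws the test that it will use at the end. Its conditional expectation given the outcomes so far is a martingale. If the next bit has mean $q$, the expected score of a prediction $p$ has two parts. One is $r(p,q)$ for the current posterior mean $r$, and a small defect keeps this from being very negative. The other is the covariance between the bit and the resulting change in $f_r(p)$. At $p=q$ this is at most $\sqrt{w(q)}$ times the standard deviation of the change. Summing over $T$ moves of duration $1/T$ gives $\sqrt T$ times the value of a plan.

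\paragraph{Upper bound.} We compute the best continuation value of a discretized plan. This is a concave function of the current test, and we use it as a time-dependent regularizer. Given the mean $q$ of the next bit, predicting $q$ costs essentially the reward of one move, which the regularizer has already budgeted for. If the defect at $q$ is large, some other prediction does better still.

\paragraph{Lower bound.} We take a nearly optimal plan that is far finer than the horizon and compress it into $T$ bits by a Skorokhod-type embedding. Each bit records the side on which a scalar martingale leaves an interval. This keeps almost all of the covariance at $p=q$, but the forecaster might predict elsewhere. We show that, after discarding moves of little value, the means change appreciably only $O(1)$ times in expectation. Early stopping then forces most predictions to be close to the mean.

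\paragraph{The explicit forecaster.} This forecaster moves its prediction toward each outcome and deposits a small bump on the interval that it has crossed. Its steps get shorter where the bumps pile up. Integration by parts turns the pile into a certificate for the calibration distance. The step lengths are chosen so that the cost of the certificate grows at the same rate wherever the adversary steers.

\section{Discussion and Open Problems}\label{sec:discussion}
\paragraph{The value of the constant.} We do not know $\cs$ beyond $0.2<\cs<0.36$. We also have no bound on how fast $c_\tau$ converges. As a result the $o(1)$ term in $V_T$ is not effective, and neither is the dependence on $\eps$ of the degree of the polynomial in Theorem~\ref{thm:upper}. Is $V_T=\cs\sqrt T+O(T^{1/2-\delta})$ for some $\delta>0$?

\paragraph{The role of randomness.} The forecaster of Theorem~\ref{thm:upper} is randomized. By Theorem~\ref{thm:explicit} and Proposition~\ref{prop:fifth}, determinism costs at most a factor of $1.8$ asymptotically. Does it cost anything?

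\section{Proof of the Upper Bound}\label{sec:upper}
Fix a rational $\tau\in(0,1)$ and an integer $k\ge10/\tau$. In this section $T$ is large in terms of $k$, and $O(\cdot)$ may depend on $k$. Set $\lambda\coloneqq\lceil\sqrt{T/k}\rceil$ and $m\coloneqq kT^2$. We may assume that $2/\lambda\le\tau/2$.

\subsection{A Dynamic Program over Plans}
Let $\cH_k\subset\cH$ be the $2k$-dimensional space of functions that are linear between consecutive points of $\Gamma_k$, and let $\cR_k\coloneqq\cR\cap\cH_k$. Interpolation on $\Gamma_k$, denoted by $\Pi_k$, is the orthogonal projection onto $\cH_k$. Define the affine map
\[
 A_kr\coloneqq(1-3/k)\,\Pi_kr+(3/k)\,r_\circ,\qquad\text{where } r_\circ(v,y)\coloneqq-|v-y|/2\text{ for }y\in\{0,1\}.
\]
The following facts are checked in Appendix~\ref{app:technical}.

\begin{lemma}\label{lem:grid}
For every integer $k\ge4$ and all $r,r'\in\cR$:
\begin{enumerate}
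\item[(a)] $\cR_k$ contains the ball of $\cH_k$ with center $A_kr$ and radius $k^{-3/2}/2$.
\item[(b)] $\|A_kr-r\|_\infty\le5/k$.
\item[(c)] $\|A_kr-A_kr'\|\le\|r-r'\|$ and $\|f_{A_kr-A_kr'}-f_{r-r'}\|_\infty\le3\|r-r'\|/\sqrt k$.
\end{enumerate}
\end{lemma}

Let $\cN$ consist of the tests in $\cR_k$ whose values on $\Gamma_k\times\{0,1\}$ are multiples of $T^{-4}$. For $a,b\in\cR_k$ and $q\in[0,1]$, define the reward
\[
 \rew(q,a,b)\coloneqq\min\bigl\{w(q)|f_{b-a}(q)|,\ \tau-\dft((1-q)a+qb,\,q)\bigr\}\in[-1,1].
\]
Let $G_0\coloneqq0$. For $n\in[T]$, consider the inequalities
\begin{equation}\label{eq:bellman}
 G_n((1-q)a+qb)\ge\rew(q,a,b)+(1-q)G_{n-1}(a)+qG_{n-1}(b),
\end{equation}
indexed by $q\in\Gamma_m$ and $a,b\in\cN$ with $\|a-b\|\le\tau$. Round each right-hand side down to a multiple of $T^{-4}$, and let $G_n$ be the least concave function on the convex hull of $\cN$ that satisfies the rounded inequalities. Then $|G_n|\le n$. Each $G_n$ is the concave envelope of $T^{O(k)}$ points with $O(\log T)$ bits each. So $G_1,\ldots,G_T$ can be constructed and evaluated in polynomial time by linear programming.

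\begin{lemma}\label{lem:dp}
We have $G_T\le c_\tau\sqrt T$. Moreover, \eqref{eq:bellman} holds up to an additive $O(T^{-3})$ for all $q\in\Gamma_m$ and all $a,b\in A_k\cR$ with $\|a-b\|\le\tau/2$.
\end{lemma}

\begin{proof}
Start from any point and unroll the recursion for $n=T,\ldots,1$. First, a move of duration $0$ splits the current test into the points $(1-q)a+qb$ that realize the concave envelope $G_n$, and reveals $(q,a,b)$. Then a move with mean $q$ and duration $1/T$ goes to $b$ with probability $q$, and to $a$ otherwise. The second move has $\sqrt{d_iw(q_i)}\,\sigma_i=w(q)|f_{b-a}(q)|/\sqrt T$.

This martingale meets the first two conditions of Definition~\ref{def:plan}, and its expected total reward is at least $G_T$ at the starting point. If that reward is positive, the second term of $\rew$ shows that the third condition holds too. The first term of $\rew$ then bounds the reward by $c_\tau\sqrt T$.

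For the second claim, Lemma~\ref{lem:grid}(a) shows that for large $T$ the convex hull of $\cN$ contains the $(k^{-3/2}/4)$-neighborhood in $\cH_k$ of the convex set $A_k\cR$. Being concave and bounded by $T$, each $G_n$ is $O(T)$-Lipschitz on the neighborhood of half that radius. The reward is $O(1)$-Lipschitz in $(a,b)$. Now replace $a$ and $b$ by points of $\cN$ at distance $O(T^{-4})$.
\end{proof}

\subsection{The Potential}
We record a history as the linear functional $\mu(r)=\sum_sr(p_s,x_s)$, and write $\delta_{p,y}$ for the functional $r\mapsto r(p,y)$. With $n$ steps remaining, the potential is
\[
 \Psi_n(\mu)\coloneqq\max_{r\in\cR_m}\bigl\{\mu(r)+G_n(A_kr)-\lambda\|r\|^2\bigr\}.
\]

\begin{lemma}\label{lem:step}
For every $\mu$, $n\in[T]$ and $q\in\Gamma_m$, there is $p\in\Gamma_m$ such that
\[
 \E_{y\sim\Bern(q)}\Psi_{n-1}(\mu+\delta_{p,y})\le\Psi_n(\mu)+\frac1{k\lambda}+O(T^{-3}).
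\]
\end{lemma}

\begin{proof}
Let $L(p)$ denote the left-hand side. Let $J(r)\coloneqq\mu(r)+G_{n-1}(A_kr)-\lambda\|r\|^2$, and let $r^{p,y}$ maximize $J(r)+r(p,y)$ over $\cR_m$. By strong concavity, every $r\in\cR_m$ satisfies
\begin{equation}\label{eq:strong}
 J(r^{p,y})+r^{p,y}(p,y)\ge J(r)+r(p,y)+\lambda\|r-r^{p,y}\|^2.
\end{equation}
Adding two such inequalities and using~\eqref{eq:sobolev} shows that any two of these maximizers are within distance $1/\lambda$. Write
\[
 r^y\coloneqq r^{q,y},\quad \bar r\coloneqq(1-q)r^0+qr^1,\quad e\coloneqq r^1-r^0,\quad a\coloneqq A_kr^0,\quad b\coloneqq A_kr^1.
\]
We compare two predictions.

\paragraph{Predicting the mean.} Since $\bar r(q,q)\le0$, Lemma~\ref{lem:grid}(c) gives
\[
 L(q)=\E J(r^y)+\bar r(q,q)+w(q)f_e(q)\le\E J(r^y)+w(q)|f_{b-a}(q)|+3w(q)\|e\|/\sqrt k.
\]

\paragraph{Exploiting the defect.} Let $p$ minimize the piecewise linear function $\bar r(\cdot,q)$; we may take $p\in\Gamma_m$. Applying~\eqref{eq:strong} at $(q,y)$ gives $J(r^{p,y})\le J(r^y)+1/\lambda$. Also $r^{p,y}(p,y)\le\bar r(p,y)+1/\lambda$. By Lemma~\ref{lem:grid}(b) and $2/\lambda+5/k\le\tau$,
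\[
 L(p)\le\E J(r^y)+2/\lambda-\dft(\bar r,q)\le\E J(r^y)+\tau-\dft(A_k\bar r,q).
\]

\paragraph{Combining the two.} As $A_k\bar r=(1-q)a+qb$, the better prediction has
\[
 L\le\E J(r^y)+\rew(q,a,b)+3w(q)\|e\|/\sqrt k.
\]
We have $\E\|r^y\|^2=\|\bar r\|^2+w(q)\|e\|^2$ and $\|a-b\|\le\tau/2$. So Lemma~\ref{lem:dp} bounds the right-hand side by
\[
 \mu(\bar r)+G_n(A_k\bar r)-\lambda\|\bar r\|^2+w(q)\bigl(3\|e\|/\sqrt k-\lambda\|e\|^2\bigr)+O(T^{-3}).
\]
The first three terms sum to at most $\Psi_n(\mu)$, and the fourth is at most $9/(16k\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With history $\mu$ and $n$ steps remaining, the forecaster computes the matrix $\Psi_{n-1}(\mu+\delta_{p,y})$, indexed by $(p,y)\in\Gamma_m\times\{0,1\}$, to accuracy $T^{-2}$. It draws its prediction from an optimal strategy of the minimizing player in this matrix game, sampled to the same accuracy.

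This takes polynomial time. The body $\cR_m$ has dimension $2m$, lies in a ball of radius $\sqrt2$, and contains the ball of Lemma~\ref{lem:grid}(a). Membership is decided by checking two slopes and one quadratic on each grid cell. The objective is concave, polynomially bounded and computable in polynomial time, so the ellipsoid method~\cite{GLS88} applies.

All entries of the matrix are within $1$ of $\Psi_{n-1}(\mu)$. Hence Lemma~\ref{lem:step} extends to every $q\in[0,1]$ with an extra error of $O(1/m)$. By the minimax theorem, the potential grows in expectation by at most $1/(k\lambda)+O(T^{-2})$ per step, whichever bit is played.

Initially $\Psi_T(0)\le c_\tau\sqrt T$, by Lemma~\ref{lem:dp}. At the end, apply $A_m$ to the maximizer in Lemma~\ref{lem:dual}. Lemma~\ref{lem:grid} gives $\lcd(x,p)\le\Psi_0(\mu)+2\lambda+5T/m$. Therefore
\[
 \E[\lcd(x,p)]\le\bigl(c_\tau+3/\sqrt k\bigr)\sqrt T+O(1).
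\]
Choose $\tau$ and $k$ so that $c_\tau+3/\sqrt k\le\cs+\eps/2$, and apply Lemma~\ref{lem:round}.
\end{proof}

\section{An Explicit Deterministic Forecaster}\label{sec:explicit}
In this section $O(\cdot)$ hides absolute constants, and we may assume that $T$ is large.

\subsection{The Algorithm}
Let $K\coloneqq\sqrt T/0.72$ and $\eta\coloneqq10^{-4}$. For $v\in[0,1]$, write $u\coloneqq\min\{v,1-v\}$ and define the following functions of $v$:
\begin{align*}
 W&\coloneqq K(w(v)+\eta),& N_1&\coloneqq-K\bigl(u^2/2-u^3/2+0.035u^4+\eta u\bigr),\\
 C_1&\coloneqq W/(1-u),& C_0&\coloneqq K\bigl(u(1-1.4u)(1-0.1u)+\eta\bigr)=-\mathrm dN_1/\mathrm du.
\end{align*}
The \emph{cost} of a pile of height $N\in\mathbb R$ at $v$ is $C(v,N)\coloneqq\max\{C_0,\widetilde C(v,N)\}$, where
\[
 \widetilde C(v,N)\coloneqq\begin{cases}C_1\exp\bigl((N-uC_1)/W\bigr),&N\le uC_1,\\ C_1+(N-uC_1)/(1-u),&N>uC_1.\end{cases}
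\]
Let $B\coloneqq\min\{C,C_1\}$. Let $(M^+,M^-)$ be $(2B-C,\,C)$ if $v\ge1/2$, and $(C,\,2B-C)$ otherwise. The analysis uses the properties below, which are checked in Appendix~\ref{app:technical}.

\begin{lemma}\label{lem:cost}
For all $v$ and $N$:
\begin{enumerate}
\item[(a)] $C(v,N_1(v))=C_0(v)$ and $|N_1|\le uC_0$.
\item[(b)] $0\le\partial_NC\le B/W\le2$ wherever the derivative exists. Both $M^\pm$ are $2$-Lipschitz in $N$, and $M^++M^-=2B\ge2\eta K$.
\item[(c)] For $M\in\{M^+,-M^-\}$, we have $|M|\le C$ and $(2v-1)M+2N\le C$. If $N<0$, then $M^+=M^-=C$.
\end{enumerate}
\end{lemma}

The forecaster keeps a prediction $p_t$ and a \emph{pile} $N_t:[0,1]\to\mathbb R$, starting from $p_1=1/2$ and $N_1$. After seeing $x_t$, it solves the equation
\[
 g(p_t)=|x_t-p_t|,\qquad g'(v)=\begin{cases}-M^+(v,N_t(v)+g(v))-M^-(v,N_t(v)),&x_t=1,\\ \phantom{-}M^-(v,N_t(v)+g(v))+M^+(v,N_t(v)),&x_t=0,\end{cases}
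\]
from $p_t$ in the direction of $x_t$. The next prediction $p_{t+1}$ is the point where $g$ reaches $0$. The new pile $N_{t+1}$ is $N_t+g$ between $p_t$ and $p_{t+1}$, and $N_t$ elsewhere.

The right-hand side of the equation is bounded and measurable in $v$, and Lipschitz in $g$. So there is a unique absolutely continuous solution. While $0\le g\le1$, Lemma~\ref{lem:cost}(b) shows that $g$ falls toward $x_t$ at rate
\begin{equation}\label{eq:slope}
 |g'|\ge2B(v,N_t+g)-2\ge2\eta K-2>1.
\end{equation}
Thus $p_{t+1}\in(0,1)$ is well defined, and $|p_{t+1}-p_t|=O(T^{-1/2})$.

\subsection{The Pile as a Certificate}
Let $\Phi_t\coloneqq\int_0^1C(v,N_t(v))\rmd v$.

\begin{lemma}\label{lem:certificate}
$\lcd(x,p)\le\Phi_{T+1}$.
\end{lemma}

\begin{proof}
Let $M_t(v)$ be $M^+(v,N_t(v))$ for $v<p_t$, and $-M^-(v,N_t(v))$ for $v>p_t$. We claim that every absolutely continuous $f$ satisfies
\begin{equation}\label{eq:invariant}
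 \sum_{s<t}f(p_s)(x_s-p_s)=\int_0^1(M_tf-N_tf')\rmd v.
\end{equation}
For $t=1$ this holds because $M_1=-N_1'$ and $N_1(0)=N_1(1)=0$. Step $t$ adds $-g'$ to $M_t$ and $g$ to $N_t$ on the interval between $p_t$ and $p_{t+1}$. This changes the integral by $-\int(gf)'=f(p_t)(x_t-p_t)$, which proves the claim.

\paragraph{Dominating a test.} Fix $r\in\cR$ and let $z\coloneqq p_{T+1}$. On $(0,1)$, put $\ell(v)\coloneqq r(v,1)/(1-v)$ and $h(v)\coloneqq-r(v,0)/v$. Then $-1\le\ell\le h\le1$, and any $f$ with $\ell\le f\le h$ has $r(v,y)\le f(v)(y-v)$. We construct such an $f$ with, almost everywhere,
\begin{equation}\label{eq:down}
 -f'\le\min\Bigl\{\frac{1+f}{v},\frac{1-f}{1-v}\Bigr\},
\end{equation}
\begin{equation}\label{eq:up}
 f'\le\frac{1-f}{v}\ \text{ on }(0,z),\qquad f'\le\frac{1+f}{1-v}\ \text{ on }(z,1).
\end{equation}

Since $r$ is $1$-Lipschitz, $-h'\le(1+h)/v$ and $-\ell'\le(1-\ell)/(1-v)$. For the same reason, $v(1-h)$ is nondecreasing and $(1-v)(1+\ell)$ is nonincreasing. The first term of the minimum in~\eqref{eq:down} is the smaller one exactly when $f\le2v-1$. Hence the pointwise median $f_0$ of $\ell$, $h$ and $2v-1$ satisfies~\eqref{eq:down}. Define $f$ by
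\begin{align*}
 v(1-f(v))&=\min_{s\in[v,z]}s(1-f_0(s))&&\text{for }v\le z,\\
 (1-v)(1+f(v))&=\min_{s\in[z,v]}(1-s)(1+f_0(s))&&\text{for }v\ge z.
\end{align*}
The two minima are monotone in $v$, which gives~\eqref{eq:up}. The monotonicity facts for $h$ and $\ell$ give $f_0\le f\le h$ on $(0,z]$ and $\ell\le f\le f_0$ on $[z,1)$. Where $f\ne f_0$, the minimum is locally constant, so $f'\ge0$. Almost everywhere else, $f'=f_0'$. So $f$ satisfies~\eqref{eq:down}. Finally, $f$ is bounded and locally Lipschitz, and $f'\ge-2$. It therefore extends to an absolutely continuous function on $[0,1]$.

\paragraph{A pointwise bound.} By Lemma~\ref{lem:dual} and~\eqref{eq:invariant}, it remains to show that $Mf-Nf'\le C(v,N)$ almost everywhere, where $M=M_{T+1}(v)$ and $N=N_{T+1}(v)$.

If $N\ge0$, substitute~\eqref{eq:down}. The resulting bound is piecewise linear in $f\in[-1,1]$, with one breakpoint at $2v-1$. Its maximum is $\max\{|M|,(2v-1)M+2N\}$, which is at most $C$ by Lemma~\ref{lem:cost}(c).

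If $N<0$, then $|N|\le|N_1|\le uC$, since the pile only grows. For $v<z$ we have $M=C$, and~\eqref{eq:up} gives $Mf-Nf'\le Cf+C(1-f)=C$. For $v>z$ we have $M=-C$, and the bound is $-Cf+C(1+f)=C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
By Lemma~\ref{lem:cost}(a), $\Phi_1=2|N_1(1/2)|=0.129475K$. Between $p_t$ and $p_{t+1}$, the function $W$ varies by a factor of $1+O(T^{-1/2})$. As $B$ is nondecreasing in $N$, Lemma~\ref{lem:cost}(b) and~\eqref{eq:slope} give
\begin{align*}
 \Phi_{t+1}-\Phi_t&\le\int\frac{g\,B(v,N_t+g)}{W}\rmd v\\
 &\le\frac{1+O(T^{-1/2})}{2W(p_t)}\int g\,|g'|\rmd v=\bigl(1+O(T^{-1/2})\bigr)\frac{(x_t-p_t)^2}{4W(p_t)}.
\end{align*}
Next, $(x_t-p_t)^2=w(p_t)+(1-2p_t)(x_t-p_t)$, and a constant multiple of $\frac{1-2v}{w(v)+\eta}(y-v)$ is a test. Thus
\[
 \sum_{t=1}^T\frac{(x_t-p_t)^2}{w(p_t)+\eta}\le T+O(\lcd(x,p)).
\]
Lemma~\ref{lem:certificate} now yields
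\[
 \bigl(1-O(T^{-1/2})\bigr)\lcd(x,p)\le0.129475K+\frac T{4K}+O(1)\le0.3599\sqrt T+O(1).
\]
Lemma~\ref{lem:round} gives the bound on $\caldist$, and Theorem~\ref{thm:lower} then gives $\cs\le0.3599$.
\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}
Both lower bounds use the following consequence of early stopping.

\begin{lemma}\label{lem:stop}
Suppose that a forecaster has $\E[\lcd(x,p)]\le R$ for every fixed $x$. Then for every fixed $x$ and every $s\le T$,
\[
 \Bigl|\E\sum_{t\le s}(x_t-p_t)\Bigr|\le R\qquad\text{and}\qquad\Bigl|\E\sum_{t\le s}p_t(x_t-p_t)\Bigr|\le2R.
\]
\end{lemma}

\begin{proof}
For $f(v)\in\{\pm1,\pm v/2\}$, the function $f(v)(y-v)$ is a test. Replace the outcomes after step $s$ by ones if $f\ge0$, and by zeros otherwise. The first $s$ predictions keep their distribution, and every later step has a nonnegative score. Apply Lemma~\ref{lem:dual}.
\end{proof}

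\subsection{Pruning a Plan}
Fix $\eps\in(0,1/10)$ and let $\rho\coloneqq\eps^4$. Until the end of the proof of Theorem~\ref{thm:lower}, $O(\cdot)$ hides absolute constants, and $o(1)$ tends to $0$ as $T\to\infty$ at a rate that depends only on $\eps$. Take a $T^{-4}$-plan of value at least $\cs-\eps$. We classify its moves as follows.
\begin{itemize}
\item Move $i$ is \emph{centered} if $d_i>0$ and $\dft(r_{i-1},q_i)\le T^{-2}$.
\item The \emph{last move} $\iota$ is the first centered move with $d_1+\cdots+d_\iota>1-\eps^2$. If there is none, set $\iota\coloneqq n+1$ and $q_{n+1}\coloneqq0$.
\item Move $i$ is \emph{flat} if $\dft(r_{i-1},q')\le\rho^3$ for some $q'\in[0,1]$ with $|q'-q_i|>\rho$.
\item Move $i$ is \emph{active} if $i<\iota$, it is centered and not flat, $w(q_i)\ge\eps^2$, and $\sigma_i\ge\eps\sqrt{d_i}$.
\end{itemize}
Group the active moves into \emph{epochs}. The first active move opens an epoch. If move $i$ opened the current epoch, the next one is opened by the first active $j>i$ with $|q_j-q_i|>\rho$. Let $Q$ be the number of epochs. Every one of these properties of move $i$ is $\cF_{i-1}$-measurable. In particular, $\iota-1$ is a stopping time.

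\begin{lemma}\label{lem:prune}
For large $T$, we have $\Pr[\iota=n+1]\le(\eps T)^{-2}$, $\E Q\le1+8\rho^{-6}$, and
\[
 \E\sum_{i\text{ active}}\sqrt{d_iw(q_i)}\,\sigma_i\ge\cs-O(\eps).
\]
\end{lemma}

\begin{proof}
By the third condition of Definition~\ref{def:plan}, the uncentered moves have expected total duration at most $T^{-2}$. If $\iota=n+1$, their total duration is at least $\eps^2$. Markov's inequality gives the first claim.

Let $i<j$ open consecutive epochs. Since $i$ is not flat, $\dft(r_{i-1},q_j)>\rho^3$, whereas $\dft(r_{j-1},q_j)\le T^{-2}$. So $\|r_{j-1}-r_{i-1}\|\ge\rho^3/2$ by~\eqref{eq:sobolev}. Increments between successive stopping times are orthogonal, so their squared norms sum to at most $2$ in expectation. This gives the second claim.

For the third claim we bound the value of the discarded moves, using Cauchy--Schwarz and~\eqref{eq:energy}. The uncentered moves and the moves after $\iota$ have expected total duration at most $T^{-2}+\eps^2$, so they contribute $O(\eps)$. Move $\iota$ contributes at most $T^{-4}$. The moves with $w(q_i)<\eps^2$ contribute at most $\sqrt2\,\eps$. Those with $\sigma_i<\eps\sqrt{d_i}$ contribute at most $\eps$.

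It remains to treat a centered flat move $i$, with witness $q'$. Pick a multiple $v$ of $\rho/3$ that lies between $q_i$ and $q'$ and has $\rho/3\le|v-q_i|\le2\rho/3$. Applying~\eqref{eq:defect} at $v$ to both $q_i$ and $q'$ gives $|f_{r_{i-1}}(v)|\le\kappa\coloneqq3\rho^2$. By~\eqref{eq:sobolev},
\[
 \sigma_i^2\le2\,\E_{i-1}\Delta_i(v)^2+4\rho e_i^2.
\]
Let $H$ be the convex function equal to $z^2$ for $|z|\le2\kappa$ and to $4\kappa|z|-4\kappa^2$ elsewhere. For each fixed $v$, the process $H(f_{r_i}(v))$ is a submartingale with values in $[0,4\kappa]$. When $d_i>0$ and $|f_{r_{i-1}}(v)|\le\kappa$, its conditional expected increment equals $\E_{i-1}\Delta_i(v)^2$, because $|\Delta_i(v)|\le T^{-4}\le\kappa$. There are $O(1/\rho)$ choices of $v$. So the expected sum of $\sigma_i^2$ over centered flat moves is $O(\kappa/\rho+\rho)=O(\rho)$, and these moves contribute $O(\sqrt\rho)$.
\end{proof}

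\subsection{From a Plan to a Bit Sequence}
Let $T'\coloneqq(1-\eps)T$. For an active move $j$, put $\xi_j\coloneqq\sqrt{d_j}\,\Delta_j(q_j)/\sigma_j$. Then
\begin{equation}\label{eq:xi}
 \E_{j-1}\xi_j=0,\qquad\E_{j-1}\xi_j^2=d_j,\qquad\E_{j-1}[\xi_j\Delta_j(q_j)]=\sqrt{d_j}\,\sigma_j,\qquad|\xi_j|\le T^{-4}/\eps.
\end{equation}
The adversary samples a path of the plan and reads its active moves in order. It produces $x_t$ as follows.
\begin{enumerate}
\item If no unread active move is left, step $t$ is \emph{idle}. Set $\theta_t\coloneqq\iota-1$ and $\hat q_t\coloneqq Y_t\coloneqq q_\iota$.
\item Otherwise, let $i$ be the first unread active move. Set $\theta_t\coloneqq i-1$, $\hat q_t\coloneqq q_i$ and $h_t\coloneqq\sqrt{T'w(\hat q_t)}$. Start a counter at $\hat q_t$. Read the active moves $j\ge i$ of the epoch containing $i$, adding $h_t\xi_j$ to the counter for each. Stop when the counter leaves $(1/T,1-1/T)$ or the epoch is exhausted. Let $Y_t$ be the final value of the counter.
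\item Draw $x_t\sim\Bern(Y_t)$ using a fresh uniform random variable.
\end{enumerate}
Each increment has size at most $1/T$, so $Y_t\in[0,1]$. The sequence $x$ is independent of the forecaster's coins.

Let $I_t$ be the set of moves read in step $t$, and let $D_t\coloneqq\sum_{j\in I_t}d_j$. The event $j\in I_t$ belongs to $\cF_{j-1}$, and it implies $|q_j-\hat q_t|\le2\rho$. Each $\theta_t$ is a stopping time. Let $\cG_t$ be generated by $\cF_{\theta_t}$, the first $t-1$ uniform variables, and all of the forecaster's coins. Then $p_t$, $\hat q_t$ and all quantities from earlier steps are $\cG_t$-measurable. The rest of the plan has the same law given $\cG_t$ as given $\cF_{\theta_t}$. In particular, $\E[x_t\mid\cG_t]=\hat q_t$.

\begin{lemma}\label{lem:clock}
We have $\E[D_t\mid\cG_t]\le1/T'$. With probability $1-o(1)$, every active move is read within the $T$ steps.
\end{lemma}

\begin{proof}
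Let $U_t\coloneqq T'D_t+w(Y_t)/w(\hat q_t)$ on non-idle steps, and $U_t\coloneqq1$ on idle steps. The counter is a $[0,1]$-valued martingale with predictable quadratic variation $h_t^2D_t$. Hence $\E[w(Y_t)+h_t^2D_t\mid\cG_t]=w(\hat q_t)$, that is, $\E[U_t\mid\cG_t]=1$. This gives the first claim.

Just before any move, the conditional expectation of the part of $h_t^2D_t$ still to come is at most $1/4$. Expanding the square gives $\E[(h_t^2D_t)^2\mid\cG_t]\le2\cdot\frac14\cdot\frac14$. Since $w(\hat q_t)\ge\eps^2$ on non-idle steps, $\E U_t^2=O(\eps^{-4})$. Chebyshev's inequality for the martingale $\sum_t(U_t-1)$ shows that $\sum_tU_t>(1-\eps/2)T$ with probability $1-o(1)$.

Suppose that no step is idle. At most one step per epoch ends with the counter inside $(1/T,1-1/T)$, and every other step has $w(Y_t)\le1/T$. As $\sum_tD_t\le1$, we get $\sum_tU_t\le T'+(1+Q)/\eps^2$. This exceeds $(1-\eps/2)T$ only if $1+Q>\eps^3T/2$, which has probability $o(1)$ by Lemma~\ref{lem:prune}. So some step is idle with probability $1-o(1)$.
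\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\cs<1$, we may assume that the forecaster has $\E[\lcd(x,p)]\le\sqrt T$ for every fixed $x$. We run it on the random sequence above.

\paragraph{The predictions follow the means.} Fix all of the adversary's randomness. The steps that read a given epoch form an interval $I$. Let $a$ be the mean of the move that opens this epoch. By Lemma~\ref{lem:stop}, the expectation of $\sum_{t\in I}(a-p_t)(x_t-p_t)$ over the forecaster's coins is at most $6\sqrt T$.

For a non-idle step $t$, let $a_t$ be the value of $a$ for its epoch. It is $\cG_t$-measurable and within $\rho$ of $\hat q_t$. Thus
\[
 \E[(a_t-p_t)(x_t-p_t)\mid\cG_t]=(a_t-p_t)(\hat q_t-p_t)\ge(\hat q_t-p_t)^2-\rho.
\]
Summing over the non-idle steps gives, for large $T$,
\[
 \E\sum_{t\text{ non-idle}}(\hat q_t-p_t)^2\le\rho T+6\sqrt T\,\E Q\le2\rho T.
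\]
By Lemma~\ref{lem:clock} and Cauchy--Schwarz,
\begin{equation}\label{eq:honest}
 \E\sum_t\sum_{j\in I_t}d_j|p_t-q_j|\le2\rho+\frac1{T'}\,\E\sum_{t\text{ non-idle}}|p_t-\hat q_t|=O(\sqrt\rho)=O(\eps^2).
\end{equation}

\paragraph{The score of the final test.} We score the forecaster with the test $r\coloneqq r_{\iota-1}$. Averaging over the $t$-th uniform variable turns $r(p_t,x_t)$ into $r(p_t,\hat q_t)+f_r(p_t)(Y_t-\hat q_t)$. By optional stopping and orthogonality of increments,
\[
 \E[r(p_t,x_t)\mid\cG_t]=r_{\theta_t}(p_t,\hat q_t)+\E\Bigl[\sum_{j\in I_t}h_t\,\xi_j\Delta_j(p_t)\Bigm|\cG_t\Bigr].
\]
The first term is at least $-T^{-2}$ because move $\theta_t+1$ is centered. The one exception is an idle step with $\iota=n+1$, where the term is at least $-1$. By Lemma~\ref{lem:prune}, these terms sum to at least $-o(1)$ in expectation.

For the second term, \eqref{eq:sobolev} and~\eqref{eq:xi} give $\E_{j-1}[\xi_j\Delta_j(p)]\ge\sqrt{d_j}\bigl(\sigma_j-\sqrt{2|p-q_j|}\,e_j\bigr)$ for every $p$. By Lemma~\ref{lem:dual},
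\[
 \E[\lcd(x,p)]\ge\sqrt{T'}\;\E\sum_t\sum_{j\in I_t}\sqrt{d_jw(\hat q_t)}\Bigl(\sigma_j-\sqrt{2|p_t-q_j|}\,e_j\Bigr)-o(1).
\]
We estimate the expectation with Cauchy--Schwarz and~\eqref{eq:energy}. The subtracted part is $O(\eps)$, by~\eqref{eq:honest}. Replacing $\sqrt{w(\hat q_t)}$ by $\sqrt{w(q_j)}$ in the remaining part costs $O(\sqrt\rho)$. The unread active moves have expected total duration $o(1)$ by Lemma~\ref{lem:clock}, so their value is $o(1)$. Lemma~\ref{lem:prune} now gives
\[
 \E[\lcd(x,p)]\ge(\cs-O(\eps))\sqrt T.
\]
Since $x$ is independent of the forecaster's coins, some fixed $x$ does at least as well. Rescaling $\eps$ completes the proof.
\end{proof}

\subsection{A Numerical Lower Bound}
\begin{proof}[Proof of Proposition~\ref{prop:fifth}]
Let $\phi(v)\coloneqq\frac{1-2v}{2\max\{v,1-v\}}$, which is decreasing and continuously differentiable. On $[1/2,1]$ we have $(v\phi)'=-1$ and $((1-v)\phi)'=1-1/(2v^2)\in[-1,1]$. By symmetry, $\phi(v)(y-v)$ is a test. Put
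\[
 a_1\coloneqq\int_{1/2}^1w\,|\phi'|\rmd v=\frac{2\ln2-1}4,\qquad a_2\coloneqq\int_{1/2}^1w\,|\phi'\phi|\rmd v=\frac{3\ln2-2}4.
\]
The claimed bound is $\gamma_0\coloneqq a_1/\sqrt{2(a_1+a_2)}=0.2001\ldots$. Let $\psi:[-a_1,a_1]\to[0,1]$ be the inverse of $q\mapsto\int_{1/2}^qw|\phi'|\rmd v$. The function $F(z)\coloneqq-\int_0^z\phi(\psi(s))\rmd s$ satisfies $0\le F\le a_2$ and $F''(z)=1/w(\psi(z))$.

Suppose that $\cs<\gamma<\gamma_0$. For large $T$, Theorem~\ref{thm:upper} gives a forecaster with $\E[\lcd(x,p)]\le\gamma\sqrt T$ for every fixed $x$. Let $\bar p_t$ be its expected prediction on the outcomes $x_1,\ldots,x_{t-1}$. Put
\[
 L\coloneqq\sqrt{\frac T{2(a_1+a_2)}},\qquad Z_t\coloneqq\frac1L\sum_{s\le t}(x_s-\bar p_s).
\]
By Lemma~\ref{lem:stop}, $|Z_t|\le a_1\gamma/\gamma_0$ always. On this fixed compact interval, $F''$ is positive and continuous.

Draw $x_t\sim\Bern(q_t)$, where $q_t\coloneqq\psi(Z_{t-1})$. This sequence is independent of the forecaster's coins. Since $\phi$ is decreasing,
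\[
 \E[\phi(p_t)(x_t-p_t)]=\E[\phi(p_t)(q_t-p_t)]\ge\E[\phi(q_t)(q_t-p_t)]=\E[\phi(q_t)(x_t-\bar p_t)].
\]
By Taylor's theorem, uniformly in $t$ and $x$,
\[
 \phi(q_t)(x_t-\bar p_t)=(1+o(1))\frac{(x_t-\bar p_t)^2}{2L\,w(q_t)}-L\bigl(F(Z_t)-F(Z_{t-1})\bigr).
\]
Given the earlier outcomes, $(x_t-\bar p_t)^2$ has mean at least $w(q_t)$. Summing over $t$ gives
\[
 \E[\lcd(x,p)]\ge(1-o(1))\frac T{2L}-La_2=(\gamma_0-o(1))\sqrt T,
\]
a contradiction.
\end{proof}

\appendix

\section{Duality for the Lower Calibration Distance}\label{app:dual}
\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For a test $r$ and feasible distributions $\mathcal D_t$,
\[
 \sum_tr(p_t,x_t)-\sum_t\E_{q\sim\mathcal D_t}|p_t-q|\le\sum_t\E_{q\sim\mathcal D_t}r(q,x_t)=\sum_\alpha r(\alpha,\alpha)\sum_t\mathcal D_t(\alpha)\le0.
\]

Conversely, restrict the supports to $\Gamma_m$. This gives a feasible linear program with value at least $\lcd(x,p)$. By linear programming duality, its value is $\sum_tr_m(p_t,x_t)$ for some multipliers $(s_v)_{v\in\Gamma_m}$, where
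\[
 r_m(z,y)\coloneqq\min_{v\in\Gamma_m}\{|z-v|+s_v(y-v)\}\qquad\text{for }y\in\{0,1\}.
\]
Clipping the multipliers to $[-1,1]$ does not decrease $r_m$. Indeed, a term that decreases becomes $|z-v|+|y-v|$, which is at least the term for $v=y$. After clipping, $r_m(0,0)=r_m(1,1)=0$. Also, $r_m$ is $1$-Lipschitz in its first argument, and $r_m(v,v)\le0$ for $v\in\Gamma_m$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly as $m\to\infty$. The limit is a test with score at least $\lcd(x,p)$.
\end{proof}

\section{Technical Lemmas}\label{app:technical}
\begin{proof}[Proof of Lemma~\ref{lem:grid}]
(a) On a grid cell $[\alpha,\beta]$, the function $v\mapsto(\Pi_kr)(v,v)$ is a quadratic with second derivative at least $-4$, and it is nonpositive at both ends. So it is at most $2(v-\alpha)(\beta-v)$. This is at most $2w(v)/k$, because $\frac1{v-\alpha}+\frac1{\beta-v}\ge\frac1v+\frac1{1-v}$. Since $r_\circ(v,v)=-w(v)$, we get $(A_kr)(v,v)\le-w(v)/k$. The slopes of $A_kr$ are at most $1-3/(2k)$ in absolute value.

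Any $e\in\cH_k$ with $\|e\|\le k^{-3/2}/2$ has slopes at most $1/(2k)$ in absolute value, and hence $|e(v,v)|\le w(v)/k$. So $A_kr+e$ is a test.

(b) We have $\|\Pi_kr-r\|_\infty\le1/(2k)$ and $\|\Pi_kr-r_\circ\|_\infty\le3/2$.

(c) Let $e\coloneqq r-r'$, so that $A_kr-A_kr'=(1-3/k)\Pi_ke$. This gives the first bound. The function $e-\Pi_ke$ vanishes on the grid and has norm at most $\|e\|$. By~\eqref{eq:sobolev}, $\|f_{e-\Pi_ke}\|_\infty\le\|e\|/\sqrt k$ and $\frac3k\|f_{\Pi_ke}\|_\infty\le\frac3k\|e\|$. Their sum is at most $3\|e\|/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Note first that $\eta K\le C_0\le W\le C_1\le2W$.

(a) We have $uC_0-|N_1|=K(u^2/2-u^3+0.105u^4)\ge0$, since $u\le1/2$. It remains to show that $\widetilde C(v,N_1)\le C_0$. Let $\beta\coloneqq u/2+0.035u^3/(1-u)$. Then $\beta\le u$ and $|N_1|=K(\beta w(v)+\eta u)\ge\beta W$. Using $e^{-u/(1-u)}\le1-u$,
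\[
 \frac{\widetilde C(v,N_1)}K\le\frac{w(v)+\eta}{1-u}\,e^{-u/(1-u)-\beta}\le u\,e^{-u/(1-u)-\beta}+\eta.
\]
So it suffices to prove that, on $(0,1/2]$,
\[
 P(u)\coloneqq-\ln(1-1.4u)-\ln(1-0.1u)-\frac u{1-u}-\beta\le0.
\]
The power series of $P$ has no constant or linear term. The coefficient of $u^2$ is $-0.015$. For $j\ge3$ the coefficient of $u^j$ is $(1.4^j+0.1^j)/j-1.035$, which is negative for $j\le4$ and positive for $j\ge5$. Hence $P(u)/u^4$ is increasing. Finally, $P(1/2)=-\ln0.285-1.25875<0$, as $-\ln0.285<1.2553$.

(b) On both pieces, $\partial_N\widetilde C=\min\{\widetilde C,C_1\}/W$. This gives the bounds on $\partial_NC$. The function $2B-C$ equals $\min\{C,2C_1-C\}$, so it is $2$-Lipschitz in $N$ as well. Also $B\ge C_0\ge\eta K$.

(c) Clearly $|2B-C|\le C$. If $N<0$, then $C\le C_1$, so $B=C$ and $M^\pm=C$. The larger of the two values of $(2v-1)M$ is $(1-2u)(2B-C)$. So the remaining inequality is equivalent to
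\[
 N\le(1-u)C-(1-2u)\min\{C,C_1\}.
\]
The right-hand side is nondecreasing in $C$, so we may replace $C$ by $\widetilde C$. For $N\ge uC_1$, equality then holds. For $N<uC_1$, the right-hand side is
\[
 u\widetilde C\ge uC_1+\frac u{1-u}(N-uC_1)\ge N,
\]
where we used $e^z\ge1+z$ and $u\le1-u$.
\end{proof}

\end{document}
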